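# Lower bounds for randomized strong rank-revealing QR, with matching bounds for Gaussian sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized strong rank-revealing QR selects $k$ columns of an $m\times n$ matrix $M$ by running the Gu–Eisenstat algorithm on a sketch $\Omega M$ with $d$ rows. We determine how much is lost when $\Omega$ does not embed the whole range of $M$. Fix the interchange threshold, let $L=k\log(en/k)$, and assume $m\ge n$ and $Ck\le n\le e^{ck}$. For every distribution of sketches of rank at least $k$ with $d\le L$, we construct a matrix on which the singular value ratios are at least of order $\sqrt{kn}\sqrt{L/d}$. Keeping the deterministic bound $O(\sqrt{kn})$ therefore requires order $k\log(n/k)$ rows, which disproves a recent guarantee for $(k+1)$-dimensional oblivious embeddings. For well-conditioned sketches, the usual interchange rules, $n\ge k^2$ and $2k\le d\le cL$, a second construction gives interpolation coefficients of order $\min\{e^{cL/d},\sqrt k\,L/d\}$. We prove matching upper bounds for Gaussian sketches with $d\ge Ck$, up to constant factors and the constant in the exponent. All results are in exact arithmetic.

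## 1 Introduction

Column subset selection, low-rank approximation and rank estimation can all be based on a partial QR factorization of $M\in\mathbb R^{m\times n}$,

$$M\Pi=Q\begin{pmatrix}R_{11}&R_{12}\\0&R_{22}\end{pmatrix},\qquad R_{11}\in\mathbb R^{k\times k}.$$

For a parameter $f>1$, the strong rank-revealing QR algorithm (SRRQR) of Gu and Eisenstat [10] finds a permutation $\Pi$ such that

$$\frac{\sigma_i(M)}{\sigma_i(R_{11})},\ \frac{\sigma_j(R_{22})}{\sigma_{k+j}(M)}\le\sqrt{1+f^2k(n-k)},\qquad |(R_{11}^{-1}R_{12})_{ij}|\le f. \tag{1}$$

It interchanges columns until the selected ones have nearly locally maximal volume. The order $\sqrt{kn}$ cannot be improved for such selections [4].

Since pivoting requires much data movement, it is often performed on a sketch $\Omega M$, where $\Omega\in\mathbb R^{d\times m}$ is random [6, 7]. Grigori and Xue [9] study *randomized SRRQR*, which takes $\Pi$ from the SRRQR of the sketch. They show that if $\Omega$ is an $\epsilon$-embedding of the range of $M$, then (1) holds with $f$ replaced by $f\sqrt{(1+\epsilon)/(1-\epsilon)}$. This is also the guarantee recorded in the survey [8]. It requires $d\ge\operatorname{rank}(M)$.

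For general matrices, [9, Theorem 4.3] asserts the same conclusion for any oblivious embedding of $(k+1)$-dimensional subspaces, which would allow $d=O(k)$. However, the subspace used in that proof is determined by the pivots, and hence by $\Omega$. One can avoid this dependence by embedding all subspaces spanned by $k+1$ columns, as Balabanov does in [1]. By the union bound used for restricted isometries [2], a Gaussian sketch achieves this with $O(L)$ rows, where

$$L=k\log(en/k).$$

For smaller sketches, the standard analyses [6, 11] multiply an interpolation factor by the error of a randomized range finder. Their worst-case bound on $\|R_{22}\|_2$ loses a factor of order $\sqrt{n/d}$ relative to (1), and they do not bound $R_{11}^{-1}R_{12}$.

In this paper we show that the cost of the union bound is unavoidable for randomized SRRQR, and we determine what happens with fewer rows. Fix $f$, and let $m\ge n$ and $Ck\le n\le e^{ck}$. Our first result (Theorem 4.1) applies to every distribution of $\Omega$ with rank at least $k$ and $d\le L$. It gives a matrix for which, with probability at least $0.9$ and however the interchanges are chosen,

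$$\frac{\sigma_k(M)}{\sigma_k(R_{11})},\ \frac{\sigma_1(R_{22})}{\sigma_{k+1}(M)}\ \ge\ c\sqrt{kn}\,\sqrt{L/d}. \tag{2}$$

Conversely, a Gaussian sketch with $2k\le d\le L$ keeps all singular value ratios within a constant of the right-hand side (Theorem 5.1). Gaussian sketches are thus optimal up to a constant, and with $2k$ rows they lose a factor of order exactly $\sqrt{\log(n/k)}$.

The interpolation coefficients behave much worse. Suppose that $n\ge k^2$, that $2k\le d\le cL$, and that $\Omega$ has bounded condition number. For the usual interchange rules, Theorem 4.2 gives a matrix with

$$\max_{i,j}|(R_{11}^{-1}R_{12})_{ij}|\ \ge\ c\min\left\{(en/k)^{ck/d},\ \sqrt k\,L/d\right\}. \tag{3}$$

Theorem 5.2 gives an upper bound of the same form for Gaussian sketches with $d\ge Ck$. For $d=Ck$ and $n$ a sufficiently large fixed power of $k$, the worst-case coefficient is therefore of order $\sqrt k\log k$, although all coefficients of the sketch are at most $f$.

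Several earlier ideas enter the constructions. The bias that pivoting introduces in a sketch is discussed in [7], and attacks on linear sketches by adaptive queries are given in [3, 12]. Here the matrix is fixed before $\Omega$ is drawn, and the interchanges of the algorithm carry out the attack. We control them by grading the rows, as in Kahan's matrix [13]. For (3), we make them perform matching pursuit [15] on a random dictionary with decreasing steps, as in sparse regression codes [17].

Section 2 specifies the algorithm and collects Gaussian estimates. Section 3 describes SRRQR on graded matrices. Section 4 proves the lower bounds, and Section 5 proves the upper bounds.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms. Let $A_j$ be the columns of a matrix $A$, and let $A_S$ be a submatrix with independent columns. For $i\in S$ and $j\notin S$, put

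$$c_{ij}=(A_S^+A_j)_i,\qquad \omega_i=\|\text{row } i\text{ of }A_S^+\|,\qquad \gamma_j=\operatorname{dist}(A_j,\operatorname{range}A_S).$$

The $c_{ij}$ are the entries of $R_{11}^{-1}R_{12}$, and $1/\omega_i=\operatorname{dist}(A_i,\operatorname{range}A_{S\setminus i})$. By [10, Lemma 3.1] and [9, Lemma 3.3], interchanging $i$ and $j$ multiplies the volume of $A_S$ by

$$\rho_{ij}=\sqrt{c_{ij}^2+\omega_i^2\gamma_j^2}=\frac{\operatorname{dist}(A_j,\operatorname{range}A_{S\setminus i})}{\operatorname{dist}(A_i,\operatorname{range}A_{S\setminus i})}. \tag{4}$$

We set $\rho(A,S)=\max_{i,j}\rho_{ij}$.

### 2.2 Strong rank-revealing QR factorization

If $\rho(M,S)\le f$, then the selection $S$ satisfies (1) [10, Theorem 3.2]. *SRRQR with threshold $f>1$* adds $k$ columns to $S$, each time choosing one with largest $\gamma_j$. After the last addition, and optionally after earlier ones, it interchanges violating pairs until none remains. Depending on the version, $(i,j)$ is *violating* when $\rho_{ij}>f$, or when $\max\{|c_{ij}|,\omega_i\gamma_j\}>f$. In both cases the output has $\rho\le\sqrt2f$.

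Our results cover all these versions. In particular they cover [9, Algorithm 1], whether its threshold is read as $f$ or as $f/\sqrt2>1$.

A rule for choosing among violating pairs is *local* if it uses only the previous pivots and interchanges, the list of violating pairs with their values $c_{ij},\omega_i,\gamma_j$, and independent random bits. Taking the largest violation, the first one, or a random one are all local rules.

### 2.3 Random sketching

A *Gaussian sketch* has independent $N(0,1/d)$ entries. For a $d\times p$ matrix $H$ with independent $N(0,1)$ entries, we use the following facts.

* **(F1)** Each of the events $\|H\|>\sqrt d+\sqrt p+t$ and $\sigma_p(H)<\sqrt d-\sqrt p-t$ has probability at most $e^{-t^2/2}$ [5, Theorem II.13].
* **(F2)** For fixed $\Sigma$, $\mathbb E\|H\Sigma\|\le\sqrt d\|\Sigma\|+\|\Sigma\|_F$. A 1-Lipschitz function of $H$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [11, Propositions 10.1 and 10.3]. Its variance is at most 1, by the Gaussian Poincaré inequality.
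* **(F3)** If $2\le p\le d-4$ and $t\ge1$, then $\sigma_p(H)\le (d-p+1)/(et\sqrt d)$ with probability at most $t^{-(d-p+1)}$ [11, Proposition 10.4].
* **(F4)** Let $\mathcal K\subset\mathbb R^p$ lie in the ball of radius $r$, and let $\mathsf w(\mathcal K)=\mathbb E\sup_{x\in\mathcal K}\langle \xi,x\rangle$ with $\xi$ standard Gaussian. With probability at least $1-e^{-u^2}$, every $x\in\mathcal K$ satisfies $\big|\|Hx\|-\sqrt d\|x\|\big|\le C(\mathsf w(\mathcal K)+ur)$ [14, Theorem 1.4].

We also use that, for a nonzero diagonal matrix $D$,

$$\mathbb P(\|D\xi\|\le t\|D\|_F)\le\sqrt e\,t. \tag{5}$$

Indeed, if $\|D\|_F=1$ then $\mathbb Ee^{-\|D\xi\|^2/(2t^2)}=\prod_i(1+D_{ii}^2/t^2)^{-1/2}\le t$, and Markov's inequality applies.

## 3 Graded matrices, volumes, and column interchanges

In this section we build matrices on which the first $k$ pivots are prescribed and the later interchanges are governed by explicit formulas.

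A *template* is a finite family of columns $(p_j,y_j)\in\mathbb R^T\times\mathbb R^{m'}$ with $\|p_j\|_\infty<f$, containing the *unit columns* $u_t=(e_t,0)$ for $1\le t\le T$. We call $p_j$ the *control vector* and $y_j$ the *payload*.

Let $q=2\lceil2f\rceil$ and assume $T(q+1)\le k-1$. Divide the coordinates of $\mathbb R^{k-1}$ into $T$ consecutive blocks $(t,0),\dots,(t,q)$, followed by unused coordinates. We extend each control vector to $\hat p_j\in\mathbb R^{k-1}$. For $u_t$ we take the unit vector at $(t,0)$. For the other columns we set

$$\hat p_j(t,0)=p_j(t),\qquad \hat p_j(t,l)=2p_j(t)/q\quad(1\le l\le q),$$

with zeros in the unused coordinates. For each coordinate other than the $(t,0)$, we add an *auxiliary column* with the corresponding unit vector and zero payload.

Let $\hat P$ and $Y$ collect the extended control vectors and the payloads. Let $Z$ be the unit upper triangular matrix that replaces $x(t,0)$ by $x(t,0)-\frac12\sum_{l\ge1}x(t,l)$ and fixes all other coordinates. For $\nu>0$ define

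$$M_\nu=\begin{pmatrix}D_\nu Z\hat P\\ \nu^kY\end{pmatrix},\qquad D_\nu=\operatorname{diag}(\nu,\nu^2,\dots,\nu^{k-1}).$$

A *state* $(B,b)$ consists of a set $B$ of $T$ template columns with independent control vectors and a non-unit template column $b\notin B$, called the *probe*. It represents the selection $S$ formed by $B$, $b$ and all auxiliary columns. In a state we define $\theta_{ij}$, $x_j$ and $z_{ij}$ by

$$p_j=\sum_{i\in B}\theta_{ij}p_i,\qquad x_j=y_j-\sum_{i\in B}\theta_{ij}y_i,$$

$$z_{ij}=\theta_{ij}x_b-\theta_{ib}x_j\quad(i\in B),\qquad z_{bj}=x_j.$$

**Lemma 3.1.** *Let $F=(F_1\ F_2)$, where $F_1$ has $k-1$ independent columns and $F_2$ has $m'$ columns. Put $\Phi=(I-F_1F_1^+)F_2$ and $A=FM_\nu$.*

*(a) Suppose that a unique column $a$ maximizes $\|\Phi y_j\|$. For small $\nu$, SRRQR on $A$ first selects the unit and auxiliary columns and then $a$, with no interchange before step $k$.*

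*(b) In a state with $\Phi x_b\ne0$, for $i\in B\cup\{b\}$ and $j\notin S$, we have as $\nu\to0$*

$$c_{ij}\to\bar c_{ij}=\frac{\langle\Phi z_{ij},\Phi x_b\rangle}{\|\Phi x_b\|^2},\qquad \rho_{ij}\to\bar\rho_{ij}=\frac{\|\Phi z_{ij}\|}{\|\Phi x_b\|},\qquad \frac{\gamma_j}{\nu^k}\to\operatorname{dist}(\Phi x_j,\mathbb R\,\Phi x_b).$$

*(c) If moreover $\bar\rho_{ij}\le2f$ for all $i\in B$, then for auxiliary $i$ the ratio $\rho_{ij}$ has a limit $\bar\rho_{ij}\le1$.*

*Proof.* (a) Order the columns so that $H=Z\hat P$ begins with the block $Z$. Non-unit template columns of $H$ vanish in the rows $(t,0)$, so every off-diagonal entry of $H$ has modulus at most $1/2$.

Suppose that the first $\ell\le k-1$ columns have been selected. They span the same space as the first $\ell$ columns of $F_1$. If $\ell<k-1$, then $\gamma_j/\nu^{\ell+1}$ tends to $|H_{\ell+1,j}|$ times a positive number independent of $j$. Hence column $\ell+1$ is selected next.

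We have $\omega_i=O(\nu^{-\ell})$ and $\gamma_j=O(\nu^{\ell+1})$. The coefficients of column $j$ tend to $Z_\ell^{-1}H_{1:\ell,j}$, where $Z_\ell$ is the leading block of $Z$. The matrix $Z_\ell^{-1}$ adds to row $(t,0)$ half of each row $(t,l)$, $l\ge1$, that is present. Each limit therefore has modulus at most $\max\{1/2,\max_j\|p_j\|_\infty\}<f$, and no pair is violating. Finally, for $\ell=k-1$ we have $\gamma_j=\nu^k\|\Phi y_j\|$.

(b) Let $\hat B=S\setminus\{b\}$. The vectors $\hat p_i$, $i\in\hat B$, form a basis. The coordinates of $\hat p_j$ in it extend the $\theta_{ij}$, and thereby the $z_{ij}$, to auxiliary $i$. We have

$$A_j-A_{\hat B}\theta_{\cdot j}=\nu^kF_2x_j,\qquad A_{\hat B}=(F_1+O(\nu))D_\nu Z\hat P_{\hat B}. \tag{6}$$

Thus the range of $A_{\hat B}$ tends to that of $F_1$, $\|A_{\hat B}^+\|=O(\nu^{1-k})$, and $A_{\hat B}^+A_j\to\theta_{\cdot j}$. The component of $A_j/\nu^k$ orthogonal to this range tends to $\Phi x_j$. This gives the limits of $c_{bj}$ and $\gamma_j/\nu^k$, and shows that $\nu^k\omega_b\to1/\|\Phi x_b\|$.

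For $i\in\hat B$, row $i$ of $A_S^+$ equals row $i$ of $A_{\hat B}^+$ minus $(A_{\hat B}^+A_b)_i$ times row $b$ of $A_S^+$. Hence $c_{ij}\to\theta_{ij}-\theta_{ib}\bar c_{bj}$ and $\nu^k\omega_i\to|\theta_{ib}|/\|\Phi x_b\|$. With (4), this proves the formulas for all $i\in S$.

(c) Let $i$ be the auxiliary column at $(t,l)$. The functional $x(t,l)-(2/q)x(t,0)$ equals $1$ on $\hat p_i$, equals $-2/q$ on $\hat p_{u_t}$, and vanishes on all other columns. Apply it to the expansions of $\hat p_j$ and $\hat p_b$. If $u_t\in B$, we get $z_{ij}=(2/q)z_{u_tj}$. Otherwise $\theta_{ib}=0$ and $|\theta_{ij}|\le2/q$. In both cases the claim follows from $2/q\le1/(2f)$. For an unused coordinate, $z_{ij}=0$. ∎

There are finitely many states. For fixed $F$ and all small $\nu$, every state with $\Phi x_b\neq0$ therefore has the following property:

$$\text{violating}\ \Rightarrow\ \bar\rho_{ij}\ge f,\qquad\quad |\bar c_{ij}|>f\ \text{ or }\ \bar\rho_{ij}>\sqrt2f\ \Rightarrow\ \text{violating}. \tag{7}$$

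Our examples have the form $M=GM_\nu$. The matrix $G=(G_1\ G_2)\in\mathbb R^{m\times(k-1+m')}$ has independent $N(0,1/m)$ entries and is independent of $\Omega$. By Fubini's theorem, it suffices to bound probabilities over $(\Omega,G)$, since some fixed $G$ then does at least as well.

We will always have $k+m'\le m/1600$. By (F1), the singular values of $G$ then lie in $[0.95,1.05]$ except with probability $2e^{-m/3200}$.

**Lemma 3.2.** *Fix $\Omega$ of rank at least $k$, and let $F=\Omega G$. Then $F_1$ has independent columns almost surely. Conditionally on $G_1$, we have $\Phi=UD\Xi$. Here $U$ has orthonormal columns, $D$ is positive diagonal of order $r=\operatorname{rank}\Omega-k+1$, both are fixed, and $\Xi$ is standard Gaussian. If $\Omega$ has rank $d$, the condition number of $D$ is at most that of $\Omega$.*

*Proof.* The columns of $F_1$ are independent nondegenerate Gaussian vectors in the range of $\Omega$. Take the reduced SVD $(I-F_1F_1^+)\Omega/\sqrt m=UDV^T$ and put $\Xi=\sqrt m\,V^TG_2$. The last claim follows from $mD^2=U^T\Omega\Omega^TU$. ∎

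## 4 Lower bounds for randomized strong rank-revealing QR

In this section $R_{11},R_{12},R_{22}$ are the factors of $M$ for the permutation computed by SRRQR with threshold $f$ on $\Omega M$.

### 4.1 Singular values

In the first construction, each interchange lengthens the sketch of the probe's residual. Together, the interchanges make the residual itself much shorter.

**Theorem 4.1.** *For every $f>1$ there is $c>0$ with the following property. Let $m\ge n$, $k/c\le n\le e^{ck}$ and $k\le d\le L$. Let $\Omega\in\mathbb R^{d\times m}$ be any random matrix of rank at least $k$. There is $M\in\mathbb R^{m\times n}$ of rank greater than $k$ such that, with probability at least $0.9$, inequality (2) holds for every sequence of choices of violating pairs.*

*Proof.* Let

$$T=\Big\lfloor\frac{k-1}{q+1}\Big\rfloor,\qquad N=\Big\lfloor\frac n{1600k}\Big\rfloor,\qquad \mu=\frac14\sqrt{\frac{\log N}d}.$$

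Taking $c$ small makes $T$ and $N$ as large as needed. Moreover $T\mu\ge c_f\sqrt{kL/d}\ge c_f\sqrt k$, where $c_f>0$ depends only on $f$.

Let $v_0$ and $v_{t,s}$, for $1\le t\le T$ and $1\le s\le N$, be the standard basis of the payload space. Put $h_{t,s}=v_{t,s}-\mu v_0$. For a number $\phi\in(1,f)$ chosen below, the non-unit columns of the template are

$$u_{t,s}=\phi\,(e_t,-h_{t,s}),\qquad a=(e_1+\dots+e_T,\ T\mu v_0),\qquad w=(0,\tfrac12T\mu v_0).$$

We repeat $w$ until $M_\nu$ has $n$ columns, which gives at least $n/2$ copies.

Set $u_{t,0}=u_t$ and $h_{t,0}=0$. For $\mathbf s\in\{0,\dots,N\}^T$, consider the state with $B=\{u_{t,s_t}\}_t$ and probe $a$. If $J(\mathbf s)$ is the number of zeros in $\mathbf s$, then $x_a$ equals

$$x(\mathbf s)=T\mu v_0+\sum_th_{t,s_t}=J(\mathbf s)\mu v_0+\sum_{t:\,s_t\ne0}v_{t,s_t}. \tag{8}$$

*Step 1: two random events.* Use Lemma 3.2, and write $\xi_0,\xi_{t,s}$ for the columns of $\Xi$. Let $K=T\mu\|\Phi v_0\|$. By (F2) and (5), with probability at least $0.97$,

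$$\|\xi_0\|\le2\sqrt d,\qquad \|\Phi v_0\|\ge\|D\|_F/100,\qquad \max_{t,s}\|\Phi v_{t,s}\|\le3\|D\|_F\sqrt{\log n}.$$

Since $T\mu\ge c_f\sqrt k$ and $\log n\le ck$, for small $c$ these inequalities imply

$$\max_{t,s}\|\Phi h_{t,s}\|\le K/(2f). \tag{9}$$

Let $J_0=2T\log(N+1)/\sqrt N$. The second event is that, for every $\mathbf s$ with $J(\mathbf s)\ge J_0$,

$$\langle\Phi h_{t,s},\Phi x(\mathbf s)\rangle>0\quad\text{for some } t \text{ with } s_t=0\text{ and some }s\ge1. \tag{10}$$

To estimate its probability, fix $\mathbf s$. Condition on $\xi_0$, with $\|\xi_0\|\le2\sqrt d$, and on the $\xi_{t,s_t}$ with $s_t\neq0$. This determines the unit vector $\zeta$ in the direction of $D^2\Xi x(\mathbf s)$.

The inner product in (10) has the sign of $\langle\xi_{t,s}-\mu\xi_0,\zeta\rangle$. It is positive when $\langle\xi_{t,s},\zeta\rangle>\frac12\sqrt{\log N}$, which has probability at least $N^{-1/2}$ for large $N$. There are $NJ(\mathbf s)$ independent trials, so all fail with probability at most $e^{-J_0\sqrt N}=(N+1)^{-2T}$. A union bound over $\mathbf s$ leaves $(N+1)^{-T}$.

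Thus (9), (10) and the bounds on $G$ hold together with probability at least $0.95$. None of them involves $\phi$ or $\nu$.

*Step 2: the interchanges.* Assume these events, and let $\nu$ be small. By (9) and Lemma 3.1(a), the algorithm reaches the state $\mathbf s=0$, where $\|\Phi x(\mathbf s)\|=K$.

Consider any state $\mathbf s$ with $\|\Phi x(\mathbf s)\|\ge K$. For $j=u_{t,s}$, the vector $x_j$ is $h_{t,s_t}-h_{t,s}$ multiplied by $1$ or $\phi$. Hence every unselected column has $\|\Phi x_j\|\le K$. Since $|\theta_{ia}|\le1$, we get $\bar\rho_{ij}\le1$ when $i=a$, and also when $i\in B$ and $\theta_{ij}=0$.

The remaining pairs with $i\in B$ are $(u_{t,s_t},u_{t,s})$. Such a pair leads to a state $\mathbf s'$, and $z_{ij}$ is $x(\mathbf s')$ multiplied by $\phi$, $1$ or $1/\phi$. Therefore

$$\bar\rho_{ij}\le\phi\,\|\Phi x(\mathbf s')\|/\|\Phi x(\mathbf s)\|\le2f.$$

By Lemma 3.1(c) and (7), only these pairs can be violating, and only if they increase $\|\Phi x(\mathbf s)\|$. By induction, the algorithm stays among the states $\mathbf s$ with $\|\Phi x(\mathbf s)\|\ge K$.

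If $J(\mathbf s)\ge J_0$, the pair $(u_t,u_{t,s})$ given by (10) has

$$\bar c_{ij}=\phi\left(1+\frac{\langle\Phi h_{t,s},\Phi x(\mathbf s)\rangle}{\|\Phi x(\mathbf s)\|^2}\right).$$

This exceeds $f$ in all of these finitely many states once $\phi$ is close enough to $f$. We can thus fix first $\phi$ and then $\nu$, both deterministic, so that with probability at least $0.9$ the bounds on $G$ hold and every run ends in a state with $J=J(\mathbf s)<J_0$.

*Step 3: the singular values.* For large $N$ we have $J\le T/2$ and, since $d\ge T$, also $J\mu\le\sqrt T/2$. By (8),

$$\|x(\mathbf s)\|\le2\sqrt T,\qquad \operatorname{dist}^2(v_0,\mathbb R\,x(\mathbf s))=\frac{T-J}{T-J+J^2\mu^2}\ge\frac23.$$

We first estimate the factors of $M_\nu$ itself, decreasing $\nu$ if necessary.

* The unit columns, the auxiliary columns and the copies of $w$ form a block diagonal submatrix. It gives $\sigma_k(M_\nu)\ge\frac12T\mu\sqrt{n/2}\,\nu^k$.
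* Deleting the first $k-1$ rows and the row of $v_0$ gives $\sigma_{k+1}(M_\nu)\le f\nu^k$. The rank of $M_\nu$ is $k+NT>k$.
* The first identity in (6), with $j=a$ and $\|\theta_{\cdot a}\|\ge\sqrt T/f$, gives $\sigma_k(R_{11})\le2f\nu^k$.
* Lemma 3.1(b) with $F=I$, applied to the copies of $w$, gives $\|R_{22}\|\ge\frac13T\mu\sqrt{n/2}\,\nu^k$.

Both ratios in (2) are therefore at least $T\mu\sqrt n/(6f)$ for $M_\nu$. Multiplication by $G$ changes each of the four quantities by a factor in $[0.95,1.05]$. Since $T\mu\ge c_f\sqrt{kL/d}$, this proves (2). ∎

**Corollary 4.1.1.** *Let $m,n,k$ be as in Theorem 4.1, let $\Omega$ have rank at least $k$, and let $K\ge1$. Suppose that, for every $M$, randomized SRRQR gives $\|R_{22}\|\le K\sqrt{kn}\,\sigma_{k+1}(M)$ with probability greater than $0.1$. Then $d\ge c'L/K^2$, where $c'>0$ depends only on $f$. Moreover, [9, Theorem 4.3] is false for Gaussian sketches.*

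*Proof.* Either $d>L$, or Theorem 4.1 gives $c\sqrt{L/d}\le K$. For the last claim, fix $\epsilon$ and $\delta<0.9$. A Gaussian sketch with $d=C_{\epsilon,\delta}k$ rows is an $(\epsilon,\delta,k+1)$ oblivious subspace embedding. Take $m=n=C'k$ with $C'$ a large constant, and let $k$ be large. Then (2) exceeds the asserted bound. ∎

### 4.2 Interpolation coefficients

Large coefficients require a long residual with a very short sketch, whereas interchanges favor long sketches. We therefore make the interchanges occur in pairs. The first adds a vector correlated with the sketched residual, and the second reverses the sign of that vector.

**Theorem 4.2.** *For every $f>1$ and $\kappa\ge1$ there is $c>0$ with the following property. Let $m\ge n$, $k^2\le n\le e^{ck}$ and $2k\le d\le cL$. Let $\Omega\in\mathbb R^{d\times m}$ satisfy $0<\sigma_1(\Omega)\le\kappa\sigma_d(\Omega)$ with probability at least $0.99$. For every local rule there is $M\in\mathbb R^{m\times n}$ such that (3) holds with probability at least $0.9$.*

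Gaussian sketches satisfy the hypothesis with $\kappa=3$, by (F1). The subsampled randomized Hadamard transform satisfies it with $\kappa=1$ if rows are sampled without replacement, or if $m\ge50d^2$.

*Proof. Step 1: parameters.* Put $N=\lceil n^{1/3}\rceil$, $r=d-k+1$ and $\lambda=\sqrt{(\log N)/r}$. Then $k\lambda^2$ is within absolute constant factors of $L/d$. As $c\to0$ we have $\lambda\to0$ and $k\lambda^2\to\infty$, and $o(1)$ refers to this limit. Define the constants

$$f_0=\max\{1,0.96f\},\qquad \epsilon_0=\frac{\min\{f-f_0,1\}}{10},\qquad K=768\kappa^3,$$

$$\alpha=\frac1{160\kappa Kf^2},\qquad c_1=\frac{\alpha\epsilon_0}{8\kappa K}.$$

With $C_1,c_2$ chosen below, let

$$\tau=\frac{C_1}{k\lambda},\qquad \Delta=\max\{\tau/c_1,\ e^{-c_2k\lambda^2}\},\qquad \eta=8f\Delta,\qquad \beta=\sqrt{8\kappa\tau/\lambda}.$$

Then $\Delta$, $\Delta\lambda/\tau$ and $\beta$ are all $o(1)$. Starting from $\Delta_0=2\kappa$, define

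$$\tau_\ell=\min\Big\{\tau,\frac{\lambda\Delta_{\ell-1}}{16\kappa^2}\Big\},\qquad \Delta_\ell=\Delta_{\ell-1}-\frac{\lambda\tau_\ell}4,\qquad \delta_\ell=\frac{\lambda\tau_\ell}{2\Delta_{\ell-1}}.$$

Let $\ell_*$ be the first index with $\Delta_{\ell_*}\le\Delta$. Each step either subtracts $\lambda\tau/4$ from $\Delta_{\ell-1}$ or multiplies it by $1-\lambda^2/(64\kappa^2)$. Hence

$$\ell_*\le\frac{8\kappa}{\lambda\tau}+\frac{64\kappa^2}{\lambda^2}\log\frac{2\kappa}\Delta+1\le\Big(\frac{8\kappa}{C_1}+64\kappa^2c_2+o(1)\Big)k.$$

We choose $C_1$ and $c_2$, depending only on $f$ and $\kappa$, so that $T=2\ell_*$ satisfies $T(q+1)\le k-1$. Since $\sum_\ell\tau_\ell\le8\kappa/\lambda$, we also have $\sum_\ell\tau_\ell^2\le\beta^2$.

*Step 2: the template.* Let $\pi_{2\ell-1}=f/(1+\delta_\ell)$ and $\pi_{2\ell}=1.2f$. Since $\delta_\ell\le\lambda^2$, we may assume $\pi_t\ge\max\{1,0.99f\}$ for all $t$. With $p_0=e_{T+1}=0$, define $p_1,\dots,p_T$ and $p_a$ by

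$$p_t-\tfrac12p_{t-1}=\pi_t(e_t-\tfrac12e_{t+1}),\qquad p_a=\sum_{t=1}^T\alpha_t(p_t-\tfrac12p_{t-1}), \tag{11}$$

where $\alpha_t=\alpha$ for odd $t$ and $\alpha_t=4\alpha$ for even $t$.

Let $v_0$ and $v_{\ell,s}$, for $1\le\ell\le\ell_*$ and $1\le s\le N$, be the standard basis of the payload space. The non-unit columns are

$$u_{2\ell-1,s}=(p_{2\ell-1},-\tau_\ell v_{\ell,s}/\alpha),\qquad u_{2\ell,1}=(p_{2\ell},0),$$

$$a=(p_a,v_0),\qquad w=\eta\,(p_a,-\beta v_0).$$

We add zero columns to reach $n$ columns.

A state is *at time $t$* if its probe is $a$ or $w$ and the control vectors of $B$ are $p_1,\dots,p_t,e_{t+1},\dots,e_T$. Iterating (11) gives

$$p_l=2^{t-l}p_t+\sum_{j=t+1}^l2^{j-l}\pi_j(e_j-\tfrac12e_{j+1})\qquad(l>t),$$

$$e_l=2^{l-t-1}e_{t+1}+\sum_{j=l}^t2^{l-j}\pi_j^{-1}(p_j-\tfrac12p_{j-1})\qquad(l\le t).$$

In particular, the control vectors of $B$ form a basis. In the first formula, the coordinate of $p_{t+1}$ on $e_{t+1}$ is $\pi_{t+1}$. Every other coordinate is bounded in modulus by one of $1/2$, $\pi_j/2$ or $\pi_j-\pi_{j-1}/4$, and hence by $0.96f$. In the second formula all coordinates have modulus at most 1. For unselected $j\ne a,w$ we conclude that:

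* $\theta_{ij}=\pi_{t+1}$ for the pairs $(u_{t+1},u_{t+1,s})$, and $|\theta_{ij}|\le f_0$ for all other pairs;
* the moduli of the coordinates of column $j$ on $p_1,\dots,p_t$ sum to at most 3.

To expand $p_a$, replace its terms with index $j>t$ by $\alpha_j\pi_j(e_j-\frac12e_{j+1})$. This gives $|\theta_{ia}|\le5\alpha f$ and $\theta_{iw}=\eta\theta_{ia}$. Since $\pi_1<f$, the bounds at $t=0$ show that we have a valid template.

The coordinate of $p_a$ on $p_{2\ell-1}$ is $\alpha$ at time $2\ell-1$, and it is $\alpha-4\alpha/2=-\alpha$ at all later times. This is the sign reversal. If the selected columns are $u_{2l-1,s_l}$ and $x^{(\ell)}=v_0-\sum_{l\le\ell}\tau_lv_{l,s_l}$, then

$$x_a=\begin{cases}x^{(\ell-1)}+\tau_\ell v_{\ell,s_\ell}&\text{at time }2\ell-1,\\ x^{(\ell)}&\text{at time }2\ell,\end{cases}\qquad x_w=\eta\big(x_a-(1+\beta)v_0\big). \tag{12}$$

At time $2\ell-2$, the pair $(i,j)=(u_{2\ell-1},u_{2\ell-1,s})$ has $\theta_{ia}=\alpha\pi_{2\ell-1}$ and $x_j=y_j$. Therefore

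$$z_{ij}=\begin{cases}\pi_{2\ell-1}(x_a+\tau_\ell v_{\ell,s})&\text{with probe }a,\\ \pi_{2\ell-1}(x_w+\eta\tau_\ell v_{\ell,s})&\text{with probe }w.\end{cases} \tag{13}$$

*Step 3: random events.* Condition on a well-conditioned $\Omega$, on $G_1$, and on the random bits of the rule. The limits $\bar c_{ij}$ and $\bar\rho_{ij}$ do not change when $\Phi$ is rescaled. By Lemma 3.2, we may thus assume that $g_0=\Phi v_0$ and $g_{\ell,s}=\Phi v_{\ell,s}$ are independent copies of $UD\xi/\sqrt r$, with $1\le D_{ii}\le\kappa$.

For fixed $\nu$, define $s_1,\dots,s_{\ell_*}$ recursively. Consider the state at time $2\ell-2$ with probe $a$, reached through $s_1,\dots,s_{\ell-1}$. Present to the rule those of the pairs $(u_{2\ell-1},u_{2\ell-1,s})$ and $(a,w)$ that are violating for $\Omega GM_\nu$. If it chooses $u_{2\ell-1,s}$, put $s_\ell=s$. In all other cases put $s_\ell=1$.

The rule is local, so $s_\ell$ does not depend on the columns of $G_2$ belonging to indices greater than $\ell$. Writing $X_\ell=\Phi x^{(\ell)}$, it follows that the $g_{\ell,s}$ are independent of $(g_0,X_{\ell-1})$. With probability $1-o(1)$, uniformly in $\nu$, we have for all $\ell$ and $s$

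$$\tfrac12\le\|g_0\|,\|g_{\ell,s}\|\le2\kappa,\qquad |\langle X,g_{\ell,s}\rangle|\le3\kappa\lambda\|X\|\ \text{ for }X\in\{g_0,X_{\ell-1}\}, \tag{14}$$

$$\max_s\,\langle X_{\ell-1},g_{\ell,s}\rangle\ge\lambda\|X_{\ell-1}\|. \tag{15}$$

Indeed, the three failure probabilities are at most $2ne^{-r/16}$, $4nN^{-9/2}$ and $k\exp(-N^{1/3})$.

Under (14), column $a$ is the unique maximizer of $\|\Phi y_j\|$. For sufficiently small $\nu$, the following then hold together with unconditional probability at least $0.95$: (14), (15), the bounds on $G$, the conclusion of Lemma 3.1(a), and (7). We assume them from now on.

We claim that for $1\le\ell\le\ell_*$,

$$\|X_{\ell-1}\pm\tau_\ell g_{\ell,s_\ell}\|\ \ge\ \frac{\tau_\ell}{48\kappa\lambda}\ \ge\ \frac\Delta K. \tag{16}$$

The second inequality follows from $\Delta_{\ell-1}>\Delta$ and $\tau/\lambda\ge\Delta$. For the first, we may assume by induction that $\|X_{\ell-1}\|\ge\tau_\ell/(48\kappa\lambda)$, since $\|X_0\|\ge1/2$ and the $\tau_\ell$ are nonincreasing. If $\|X_{\ell-1}\|\le\tau_\ell/(24\kappa\lambda)$, then by (14) the squared norm changes by at least $\tau_\ell^2/4-6\kappa\lambda\tau_\ell\|X_{\ell-1}\|\ge0$. Otherwise the new norm is at least $\tau_\ell/(24\kappa\lambda)-3\kappa\lambda\tau_\ell$, which suffices because $\lambda=o(1)$.

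*Step 4: the possible interchanges.* Consider a state at time $t$ whose probe $b$ satisfies $\|\Phi x_b\|\ge\Delta/K$. For unselected $j\ne a,w$, Step 2 and (14) give

$$\|\Phi x_j\|\le8\kappa\tau/\alpha\le\epsilon_0\Delta/K.$$

Hence $\bar\rho_{bj}\le\epsilon_0$, and for $i\in B$ we have $|\bar c_{ij}-\theta_{ij}|\le\epsilon_0$ and $\bar\rho_{ij}\le|\theta_{ij}|+\epsilon_0$.

If $j$ is the unselected one of $a,w$ and $i\in B$, then $z_{ij}=\pm\theta_{ia}\eta(1+\beta)v_0$. In this case $\bar\rho_{ij}\le5\alpha f\cdot8f\cdot4\kappa K=1$. Lemma 3.1(c) excludes the auxiliary columns.

Thus only the pairs $(u_{t+1},u_{t+1,s})$ and the pair formed by $a$ and $w$ can be violating. For odd $t$, the pair $(u_{t+1},u_{t+1,1})$ is violating, since $1.2f-\epsilon_0>f$.

*Step 5: the run with probe $a$.* The interchanges start at time $0$ with probe $a$. By (16) and Step 4, the run follows the sequence $s_1,s_2,\dots$ for as long as $a$ remains selected. We show that during this period $\|X_\ell\|\le\Delta_\ell$ and the run cannot stop.

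At time $2\ell-2$, assume $\|X_{\ell-1}\|\le\Delta_{\ell-1}$, which is true for $\ell=1$. By (13) and (15), some pair has

$$\bar c_{ij}\ge\pi_{2\ell-1}(1+\lambda\tau_\ell/\Delta_{\ell-1})=f\,\frac{1+2\delta_\ell}{1+\delta_\ell}>f.$$

So the run continues. If it selects $u_{2\ell-1,s_\ell}$, then (7) and (13) give $\|X_{\ell-1}+\tau_\ell g_{\ell,s_\ell}\|\ge(1+\delta_\ell)\|X_{\ell-1}\|$. By the parallelogram identity,

$$\|X_\ell\|^2\le(1-2\delta_\ell)\Delta_{\ell-1}^2+8\kappa^2\tau_\ell^2\le\Delta_{\ell-1}^2-\tfrac12\lambda\tau_\ell\Delta_{\ell-1}\le\Delta_\ell^2.$$

The run cannot stop at an odd time, by Step 4. If it reaches time $T$, then $\bar\rho_{aw}\ge\eta(\frac12-\Delta)/\Delta\ge2f$, so $(a,w)$ is violating. Therefore $w$ replaces $a$ at some time $t$.

*Step 6: the run with probe $w$.* At time $t$, (7) gives

$$\|\Phi x_a\|\le\|\Phi x_w\|\le\eta(\|\Phi x_a\|+4\kappa),$$

so $\|\Phi x_a\|=O(\Delta)$. In particular $t\in\{2\ell-1,2\ell\}$ for some $\ell\ge1$, and (16) gives $\tau_\ell/\lambda=O(\Delta)$. As $\Delta\lambda/\tau=o(1)$, we must have $\tau_\ell<\tau$. It follows that $\Delta_\ell\le\Delta_{\ell-1}=O(\Delta)=o(1)$.

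Between times $t$ and $2\ell$, the vectors $\Phi x_a$ and $\Phi x_w$ move by at most $4\kappa\tau$. At both times we therefore have

$$\|\Phi x_w\|\ge\eta/4\ge\Delta/K,\qquad \|\Phi x_a\|\le\|\Phi x_w\|+8\kappa\tau\le(1+\epsilon_0)\|\Phi x_w\|.$$

So Step 4 applies and $a$ cannot return. The run reaches time $2\ell$ with probe $w$.

It stops there. This is clear if $\ell=\ell_*$. Otherwise put $W=X_\ell-(1+\beta)g_0$, so that $\|W\|\ge1/4$. For every $s$, (14) and $\Delta_\ell=o(1)$ give

$$\|W+\tau_{\ell+1}g_{\ell+1,s}\|^2-\|W\|^2\le31\kappa^2\lambda\tau_{\ell+1}<\frac{\lambda\tau_{\ell+1}}{16\Delta_\ell}\le2\delta_{\ell+1}\|W\|^2.$$

By (13), all remaining pairs have $\bar\rho_{ij}<f$.

*Step 7: the coefficient in $M$.* In the final state, (12) reads

$$x_a=v_0-h,\qquad x_w=-\eta(\beta v_0+h),\qquad h\perp v_0,\quad \|h\|\le\beta.$$

Apply Lemma 3.1(b) with $F=G$, and let $\Psi=(I-G_1G_1^+)G_2$. The matrix $\Psi^T\Psi$ is a Schur complement of $G^TG$, so $\|\Psi^T\Psi-I\|\le0.11$. The coefficient of $a$ on $w$ tends in modulus to

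$$\frac{|\langle\Psi x_a,\Psi x_w\rangle|}{\|\Psi x_w\|^2}\ge\frac{\beta-\beta^2-0.11\,\beta\sqrt{2(1+\beta^2)}}{2.22\,\eta\beta^2}\ge\frac1{3\eta\beta}.$$

For small $\nu$, with probability at least $0.9$ it is therefore at least

$$\frac1{4\eta\beta}=\frac1{32f}\sqrt{\frac{k\lambda^2}{8\kappa C_1}}\ \min\Big\{\frac{c_1k\lambda}{C_1},\ e^{c_2k\lambda^2}\Big\}.$$

Since $k\lambda^2$ is of order $L/d$, this proves (3). ∎

## 5 Strong rank-revealing properties of Gaussian sketches

We now show that the two constructions give the worst case for Gaussian sketches. In this section $c,C$ are absolute constants, $f\ge1$, and $M$ is a fixed matrix of rank at least $k$ with $k<\min\{m,n\}$. We put

$$\Lambda=\sqrt{1+L/d}.$$

Let $M^{(r)}$ be the rank-$r$ truncated SVD of $M$, and let $U_k$ contain its first $k$ left singular vectors. For $0\le r<n$, consider the subspaces spanned by $k+1$ columns of $M-M^{(r)}$. There are at most $n\binom n{k+1}\le e^{3L}$ of them. If $d\ge2k$, then (F1) and a union bound show that, with probability at least $1-2e^{-ck}$,

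$$\sigma_k(\Omega U_k)\ge\tfrac14,\qquad \|\Omega x\|\le\Gamma\|x\|\ \text{ on all these subspaces}, \tag{17}$$

where $\Gamma=2+\sqrt{8L/d}\le4\Lambda$.

Let $S$ be a set of $k$ columns with $\rho(\Omega M,S)\le f$. Quantities computed from $\Omega M$ carry the superscript $sk$. In this section $Z\in\mathbb R^{n\times(n-k)}$ denotes the matrix with columns

$$z_l=e_l-\sum_{i\in S}c^{sk}_{il}e_i\qquad(l\notin S).$$

Each $z_l$ has at most $k+1$ nonzero entries, all bounded by $f$. Hence $\|Z\|_F\le\chi:=f\sqrt{2kn}$. The vector $\Omega Mz_l$ is orthogonal to the range of $\Omega M_S$ and has norm $\gamma_l^{sk}$.

### 5.1 Singular values

**Theorem 5.1.** *Let $\Omega$ be a Gaussian sketch with $d\ge2k$. With probability at least $1-2e^{-ck}$, every $S$ with $\rho(\Omega M,S)\le f$ satisfies, for all $i\le k$ and $j\le\min\{m,n\}-k$,*

$$\sigma_i(M)\le Cf\sqrt{kn}\,\Lambda\,\sigma_i(R_{11}),\qquad \sigma_j(R_{22})\le Cf\sqrt{kn}\,\Lambda\,\sigma_{k+j}(M).$$

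*Proof.* Assume (17). Applying (1) to the sketch gives the first bound:

$$\tfrac14\sigma_i(M)\le\sigma_i(\Omega M)\le\chi\,\sigma_i(\Omega M_S)\le\chi\Gamma\sigma_i(R_{11}).$$

For the second bound, put $F=M^{(k+j-1)}$, $E=M-F$, $\sigma=\sigma_{k+j}(M)$ and $\hat\sigma=\sigma_k(\Omega M_S)$. Applying (17) to each column gives $\|\Omega EZ\|_F\le\Gamma\sigma\chi$. Also $\|R_{22}x\|=\operatorname{dist}(MZx,\operatorname{range}M_S)$. By the min-max theorem, it suffices to bound this distance on a subspace of codimension at most $j-1$.

Suppose first that $\hat\sigma\le2\Gamma\sigma$. Since $\max_i\omega_i^{sk}\ge1/(\sqrt k\hat\sigma)$, we have $\gamma_l^{sk}\le f\sqrt k\hat\sigma$ for all $l$. Thus $\|\Omega MZ\|_F\le2\Gamma\sigma\chi$ and $\|\Omega FZ\|_F\le3\Gamma\sigma\chi$. The condition $FZx\in\operatorname{range}U_k$ has codimension at most $j-1$. Under it, (17) gives

$$\|R_{22}x\|\le\|FZx\|+\|EZx\|\le(12\Gamma+1)\sigma\chi\|x\|.$$

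Suppose now that $\hat\sigma>2\Gamma\sigma$. Then $\Omega F_S=\Omega M_S-\Omega E_S$ has rank $k$, so the condition $FZx\in\operatorname{range}F_S$ has codimension at most $j-1$. Under it, write $FZx=F_Sy$. Then $MZx-M_Sy=EZx-E_Sy$. By orthogonality in the sketch,

$$\hat\sigma\|y\|\le\|\Omega M_Sy\|\le\|\Omega(MZx-M_Sy)\|\le\Gamma\sigma(\chi\|x\|+\|y\|).$$

Hence $\|y\|\le\chi\|x\|$, and $\|R_{22}x\|\le\|EZx-E_Sy\|\le2\sigma\chi\|x\|$. ∎

### 5.2 Interpolation coefficients

**Theorem 5.2.** *Let $\Omega$ be a Gaussian sketch with $d\ge Ck$. With probability at least $1-Ce^{-ck}$, every $S$ with $\rho(\Omega M,S)\le f$ satisfies*

$$\max_{i,j}|(R_{11}^{-1}R_{12})_{ij}|\le\rho(M,S)\le C\min\big\{f\,e^{7L/d},\ f^2\sqrt k\,(1+L/d)\big\}.$$

*Proof.* Assume (17). For the first bound, use (F3) with $p=k+1$ and $t=e^{6L/d}$, and note that $\binom n{k+1}\le e^{2L}$. Except with probability $e^{-L}$, we get $\|\Omega x\|\ge\|x\|/(2et)$ on every span of $k+1$ columns of $M$. Comparing the two distances in (4), as in [9, Lemma 3.4], gives $\rho(M,S)\le2et\,\Gamma f\le Cfe^{7L/d}$.

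The second bound takes four steps.

*Step 1: a subspace independent of $\Omega$.* We use the semidefinite relaxation of subspace approximation, as in [16]. Let $K=100k$. The minimax theorem and Ky Fan's principle give

$$\tau^2:=\min_{\substack{0\preceq P\preceq I\\ \operatorname{tr}P\le K}}\max_jM_j^T(I-P)M_j=\max_\mu\sum_{i>K}\sigma_i^2\big(M\operatorname{diag}(\mu)^{1/2}\big),$$

where $\mu$ ranges over probability vectors. Fix optimal $P$ and $\mu$. Let $\mathcal V$ be spanned by the eigenvectors of $P$ with eigenvalue greater than $1/2$. Then $\dim\mathcal V\le2K$. The projection $E$ of $M$ onto $\mathcal V^\perp$ has columns of norm at most $\sqrt2\tau$.

*Step 2: the sketch detects $\tau$.* We show that $\gamma:=\max_l\gamma_l^{sk}\ge\tau/\sqrt2$ for every $S$. We may assume $\tau>0$.

Write $M\operatorname{diag}(\mu)^{1/2}=U\Sigma V^T$, and let $\Sigma'$ be $\Sigma$ with its entries truncated at the $K$th largest. Then $\|\Sigma'\|_F\ge\tau$ and $\|\Sigma'\|\le\|\Sigma'\|_F/\sqrt K$. For $d\ge100k$, (F2) shows that, except with probability $2e^{-d/2}$,

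$$\|\Omega U\Sigma'\|\le\|\Sigma'\|_F/\sqrt d+2\|\Sigma'\|\le0.3\|\Sigma'\|_F/\sqrt k,\qquad \|\Omega U\Sigma'\|_F\ge0.8\|\Sigma'\|_F.$$

By the Eckart–Young theorem,

$$\gamma^2\ge\sum_{l\notin S}\mu_l(\gamma_l^{sk})^2\ge\sum_{i>k}\sigma_i^2(\Omega U\Sigma)\ge\sum_{i>k}\sigma_i^2(\Omega U\Sigma')\ge(0.64-0.09)\tau^2.$$

*Step 3: the residual vectors.* Let $\mathcal Z$ be the set of vectors $Ez$, where $z$ has at most $k+1$ nonzero entries and $\|z\|_\infty\le f$. For any $u>0$,

$$\sup_{x\in\mathcal Z}\langle\xi,x\rangle\le f\Big((k+1)u+\sum_j(|\langle\xi,E_j\rangle|-u)_+\Big).$$

Taking expectations with $u=2\tau\sqrt{\log(en/k)}$ gives $\mathsf w(\mathcal Z)\le Cf\tau\sqrt{kL}$.

Let $\mathcal K$ be the intersection of $\mathcal V+\mathcal Z$ with the ball of radius $r$. Since $\mathcal Z\subset\mathcal V^\perp$, we have $\mathsf w(\mathcal K)\le r\sqrt{2K}+\mathsf w(\mathcal Z)$. For $d\ge Ck$, (F4) shows that, except with probability $e^{-k}$,

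$$\big|\|\Omega x\|-\|x\|\big|\le r/4+C'f\tau\sqrt{kL/d}\qquad(x\in\mathcal K).$$

Choose $r=4C'f\tau\sqrt{kL/d}$. The set $\mathcal V+\mathcal Z$ is star-shaped, so scaling gives $\|\Omega x\|\ge\|x\|/2$ for all its elements of norm at least $r$. If $\tau=0$, the same argument with radius 1 gives this inequality on all of $\mathcal V$. Since $Mz_l\in\mathcal V+\mathcal Z$, Step 2 yields

$$\|Mz_l\|\le\max\{r,2\gamma\}\le Cf\sqrt k\,\Lambda\gamma.$$

*Step 4: conclusion.* For the matrix $M$ we have $c_{il}-c_{il}^{sk}=(M_S^+Mz_l)_i$. Its modulus is at most $\omega_i$ times the norm of the component of $Mz_l$ in the range of $M_S$. The orthogonal component has norm $\gamma_l$. By (4),

$$\rho_{il}\le f+\omega_i\|Mz_l\|.$$

Finally, $\omega_i\le\Gamma\omega_i^{sk}$ by (17), and $\omega_i^{sk}\gamma\le f$. Therefore $\rho_{il}\le Cf^2\sqrt k\,\Lambda^2$. ∎

## 6 Conclusions

For fixed $f$, $m\ge n$ and $Ck\le n\le e^{ck}$, randomized SRRQR retains the deterministic guarantees up to constants with order $k\log(n/k)$ rows, and no sketching distribution allows fewer. With smaller Gaussian sketches, the singular value bounds deteriorate only by $\sqrt{L/d}$, while the interpolation coefficients can grow polynomially in $k$. The results of [9] for sketches that embed the whole range of $M$ are unaffected.

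The lower bounds concern SRRQR applied to the sketch, and do not restrict other ways of selecting columns from it. Our examples are strongly graded and their constants are not optimized, so they do not predict typical floating-point behavior. We have not determined the best constant in the exponent of (3), nor whether Theorem 4.2 extends to ill-conditioned sketches or to nonlocal rules.
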